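\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}
\setenumerate[1]{label=(\arabic*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\grp}{\mathfrak{G}}
\newcommand{\Csl}{C^{\mathrm{sl}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\textbf{Step~#1.}}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
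\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Optimality of the Fourier slice method: a rigidity theorem for ridgelet transforms of pooling and deep networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ridgelet transform assigns to a target function, linearly, a parameter distribution that represents it. For depth-2 ReLU networks, one such transform returns a distribution of least total variation. We ask whether pooling layers and deep networks have comparable formulas. We show that, for every architecture with a fully-connected first layer, any linear or merely Lipschitz rule can be replaced by a linear rule that cuts the target into ridge functions and treats them one at a time. An affine-invariant bound on the total variation survives this replacement with no loss for bounded neurons, and with a loss of at most $\sqrt{\pi m/2}$ for Lipschitz neurons on $\RR^m$. Thus a linear formula gives up what pooling or depth gains over ridge functions. The proof rests on a rigidity theorem: every continuous affine-invariant seminorm that embeds isometrically in $L^1$ is an integral, over directions, of a univariate seminorm of the filtered Radon transform. As applications, we compute optimal constants exactly, classify the homogeneous pooling operations that admit a bounded ridgelet transform, and show that the costs of max pooling, softmax and deep networks are not equivalent to the total variation of any linear transform.
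\end{abstract}

\section{Introduction}

An infinitely wide network depends linearly on the distribution of its parameters. The ridgelet transform \citep{Murata1996,Candes1998} is a linear right inverse of this dependence. \citet{SII2024} organized the derivation of such transforms into the \emph{Fourier slice method} and extended it to pooling layers, and \citet{SHII2025} went on to deep networks.

A network has many right inverses, and the one relevant to regularized learning returns parameters of small total variation. \citet[\S7.3 and \S9]{SII2024} conjecture that the minimizers are given by ridgelet transforms, and they ask for a characterization of what the Fourier slice method produces. We read the conjecture in the sense in which it holds in the known cases \citep{Ongie2020,ParhiUnser2023}: a fixed linear transform of the target is a minimizer. This paper shows that the two questions are linked. Whenever a linear transform is optimal up to a constant, so is one obtained from the classical, hyperplane form of the slice method.

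\subsection{Integral Representation}

Fix $s\in\{0,1\}$ and $k\ge1$. An \emph{architecture} is a jointly measurable family of functions $\sigma_\eta:\RR^k\to\RR$ ($\eta\in H$), called \emph{heads}, such that $|\sigma_\eta(z)-\sigma_\eta(z')|\le|z-z'|^s$ for $z\neq z'$. A head stands for everything after the first affine layer. It may be an activation function, a pooling operation, or a deep network with weights $\eta$.

\begin{definition}
For $\theta=(A,b,\eta)$ in $\Theta_m:=(\RR^{m\times k}\setminus\{0\})\times\RR^k\times H$, the \emph{neuron} is
\[
\phi_\theta(x):=\|A\|^{-s}\sigma_\eta(A^\top x-b),\qquad x\in\RR^m .
\]
For a finite signed measure $\gamma\in\calM(\Theta_m)$, put
\[
S[\gamma](x):=\int_{\Theta_m}\bigl(\phi_\theta(x)-\phi_\theta(0)\bigr)\dd\gamma(\theta).
\]
We say that $\gamma$ \emph{represents} $f$ if $f-S[\gamma]$ is constant. The \emph{representational cost} $C[f]$ is the infimum of the total variation $\|\gamma\|$ over all such $\gamma$. For univariate functions $F$ we write $c(F)$ instead.
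\end{definition}

The case $s=0$ is the plain total variation for bounded neurons. The case $s=1$ charges each neuron for the size of its weights, as is usual for ReLU and pooling. Throughout, $m\ge2$, and we assume that some neuron on $\RR^m$ is not almost everywhere equal to a polynomial.

We also need limits of univariate neurons. Identify a neuron on $\RR$, modulo constants, with its derivative, and let $\calF$ be the closure of the set of all of them in $\calS'(\RR)$. This is a compact metrizable space. A measure $\gamma\in\calM(\calF)$ represents $F$ if $F'=\int\phi'\dd\gamma(\phi)$ in $\calS'(\RR)$.

\subsection{Ridgelet Transforms and Slice Transforms}

Let $\calT_m$ be the space of real Schwartz functions $f$ with $\widehat f\in C_c^\infty(\RR^m\setminus\{0\})$. A \emph{rule} is any map $R:\calT_m\to\calM(\Theta_m)$ such that $R[f]$ represents $f$. A \emph{ridgelet transform} is a linear rule. Using a small class of targets makes the lower bounds below stronger.

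The \emph{slices} $F_u\in\calT_1$ of $f\in\calT_m$ are its filtered Radon projections:
\begin{equation}\label{eq:slice}
F_u^\sharp(\omega):=\frac{|\omega|^{m-1}\widehat f(\omega u)}{2(2\pi)^{m-1}},\qquad
f(x)=\int_{\SS^{m-1}}F_u(u\cdot x)\dd u .
\end{equation}
The second identity is Fourier inversion in polar coordinates. Note that $F_{-u}(-t)=F_u(t)$.

Given a continuous univariate ridgelet transform $R_1$, place the measure $R_1[F_u]$ on the ridge neurons $\phi(u\cdot x)$ and integrate in $u$. This yields a ridgelet transform on $\RR^m$ of total variation at most $\int\|R_1[F_u]\|\dd u$, which we call a \emph{slice transform}. The classical ridgelet transform arises when $R_1$ is a wavelet transform. The \emph{Radon formulas} for step and ReLU networks arise when $R_1[F]=F^{(s+1)}(b)\dd b$.

\begin{definition}
Put
\[
\Csl[f]:=\int_{\SS^{m-1}}c(F_u)\dd u,\qquad
\Gamma_m:=\sup_{f}\frac{\Csl[f]}{C[f]},\qquad
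\Lambda_m:=\inf_{R}\sup_{f}\frac{\|R[f]\|}{C[f]},
\]
where $f$ runs over $\calT_m\setminus\{0\}$ and $R$ over ridgelet transforms. Define $\Lambda_1$ in the same way. A ridgelet transform is \emph{bounded} if $\sup_f\|R[f]\|/C[f]<\infty$.
\end{definition}

The ratio $\Gamma_m$ measures how much the architecture gains over its own ridge functions. The ratio $\Lambda_m$ measures how much is lost by insisting on a linear formula.

\subsection{Scope and Contribution of This Study}

A \emph{budget} is a continuous seminorm $D$ on $\calT_m$ such that $D[f(B\,\cdot+t)]\le\|B\|^sD[f]$ for all $B\in GL(m)$ and $t\in\RR^m$. Multiples of $C$ are budgets (Lemma~\ref{lem:basic}). A rule is \emph{$D$-stable} if, for some constant $K_0$,
\begin{equation}\label{eq:stable}
\|R[f]-R[h]\|\le D[f-h]+K_0,\qquad f,h\in\calT_m .
\end{equation}
It is \emph{stable} if this holds with $D=KC$ for some $K<\infty$. No linearity, continuity or equivariance is assumed. Finally, let $\kappa$ be the mean of $|u_1|^s$ over $\SS^{m-1}$. Thus $\kappa=1$ for $s=0$, and $\kappa\ge\sqrt{2/(\pi m)}$ for $s=1$.

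\begin{theorem}[Optimality of Slicing]\label{thm:main}
Let $D$ be a budget, and suppose that the architecture has a $D$-stable rule.
\begin{enumerate}
\item For every $f\in\calT_m$, we have $\kappa\,\Csl[f]\le D[f]$.
\item There is a linear map $R_1:\calT_1\to\calM(\calF)$ such that $R_1[F]$ represents $F$ and
\[
\kappa\int_{\SS^{m-1}}\|R_1[F_u]\|\dd u\le D[f]\qquad\text{for every }f\in\calT_m .
\]
\end{enumerate}
Conclusion (1) also holds if, in place of a rule, there is a map $R$ into the finite signed measures on any measurable space that satisfies \eqref{eq:stable} and $\|R[f]-R[h]\|\ge C[f-h]$.
\end{theorem}

\begin{corollary}\label{cor:price}
For every architecture,
\[
\max\{\Lambda_1,\kappa\Gamma_m\}\le\Lambda_m\le\Lambda_1\Gamma_m .
\]
In particular, a bounded ridgelet transform exists if and only if $\Lambda_1$ and $\Gamma_m$ are finite, and then a bounded slice transform exists. Moreover, every bi-Lipschitz embedding of $(\calT_m,C)$ into an $L^1$ space has distortion at least $\kappa\Gamma_m$.
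\end{corollary}

\begin{corollary}\label{cor:instance}
Let $R$ be a ridgelet transform that is continuous from $\calT_m$ to $\calM(\Theta_m)$. Then, for each $f\in\calT_m$,
\[
\sup_{B\in GL(m),\,t\in\RR^m}\|B\|^{-s}\bigl\|R[f(B\,\cdot+t)]\bigr\|\ge\kappa\,\Csl[f].
\]
\end{corollary}

In other words, however deep the network is, a linear formula pays the ridge cost on the affine copies of each individual target. All of this comes from the following characterization, in which no network appears.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $N(f)=\|Tf\|_{L^1}$, where $T$ is a continuous linear map from $\calT_m$ into an $L^1$ space. Suppose that $N$ is invariant under all invertible affine changes of variable. Then there is an affine-invariant seminorm $n$ of the same form on $\calT_1$ such that
\[
N(f)=\int_{\SS^{m-1}}n(F_u)\dd u,\qquad f\in\calT_m .
\]
\end{theorem}

For example, $n(F)=\|F^\sharp\|_1$ gives a multiple of the Fourier norm $\|\widehat f\|_1$, and $n(F)=\|F'\|_1$ gives the cost of step networks. We prove these results in \S\ref{sec:method} and then treat three cases:
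\begin{enumerate}
\item heads of bounded variation in \S\ref{sec:bv}, where $\Lambda_m=\Gamma_m$ exactly;
\item pooling layers in \S\ref{sec:pool}, where $\ell^p$ pooling has a bounded ridgelet transform for $1\le p<\infty$, while max pooling of three or more inputs has no stable rule; and
\item deep networks, softmax and gates in \S\ref{sec:deep}, which have no stable rule either.
\end{enumerate}

\subsection{General Notations}

We write $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}\dd x$ on $\RR^m$, and $F^\sharp$ for the same transform in a scalar variable. The \emph{spectrum} of a function is the support of its Fourier transform. Matrix norms are operator norms, $\mathrm du$ is surface measure, $x=(x_1,x')\in\RR\times\RR^{m-1}$, and $t_+^0$ is the indicator of $t>0$.

The functions in $\calT_m$ with spectrum in a given compact set form a Fr\'echet space under the Schwartz topology. Continuity on $\calT_m$ means continuity on each of these spaces. We denote by $\calT_m^\circ$ the functions in $\calT_m$ whose spectrum misses the hyperplane $\xi_1=0$.

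An even function $N$ on a real vector space is of \emph{negative type} if $\sum_{i,j}\alpha_i\alpha_jN(f_i-f_j)\le0$ for all finite families with $\sum_i\alpha_i=0$. We use the theorem of \citet{BDK1966}: a seminorm is of negative type if and only if it equals $\|Tf\|_{L^1}$ for a linear map $T$ into a real $L^1$ space \citep[see also][Chapter~8]{BL2000}. Total variation is of negative type, because finitely many measures have densities with respect to a common one.

\section{Method}\label{sec:method}

We first show that an invariant $L^1$ seminorm splits over directions. We then extract such a seminorm from an arbitrary stable rule.

\subsection{Preparations}

The next two lemmas are routine, and are proved in Appendix~\ref{sec:proofs}.

\begin{lemma}[Substitution]\label{lem:subst}
Let $d,d'\ge1$, and let $\nu$ be a finite signed measure on affine maps $x\mapsto Bx+t$ from $\RR^{d'}$ to $\RR^{d}$, with $\|B\|$ bounded and $\int|t|\dd|\nu|<\infty$. There is a linear map $\calM(\Theta_d)\to\calM(\Theta_{d'})$, of norm at most $\int\|B\|^s\dd|\nu|$, that turns each representation of a function $f$ into a representation of $\int f(B\,\cdot+t)\dd\nu$.
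\end{lemma}

\begin{lemma}\label{lem:basic}
Let $\chi$ be a smooth compactly supported probability density on $\RR_+\times SO(m)$, and put $Qh(x):=\int r^{-s}h(rOx)\chi(r,O)\dd r\dd O$.
\begin{enumerate}
\item For real $h\in\calS'(\RR^m)$, the transform $\widehat{Qh}$ is smooth away from $0$. If $\rho\in\calT_m$ and $h_j\to h$ in $\calS'$, then $\rho*Qh_j\to\rho*Qh$ in $\calT_m$. Also $C[\rho*Qh]\le\|\rho\|_1C[h]$ when $h$ has finite cost.
\item If $0\ne f_0\in\calT_m$, every $f\in\calT_m$ is a finite sum $\sum_j\rho_j*(f_0\circ B_j)$ with $\rho_j\in\calT_m$ and $B_j\in GL(m)$.
\item The costs $C$ and $c$ are finite and continuous on $\calT_m$ and $\calT_1$. Hence $C$ is a budget.
\item Every $f\in\calT_m$ has a sequence of approximants in $\calT_m^\circ$ that converges to $f$ in every budget, and in every seminorm $\int n(F_u)\dd u$ with $n$ a continuous seminorm on $\calT_1$.
\end{enumerate}
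\end{lemma}

It is convenient to label directions by slopes $y\in\RR^{m-1}$. For real $G(y,t)$ whose Fourier transform in $t$ belongs to $C_c^\infty(\RR^{m-1}\times(\RR\setminus\{0\}))$, put
\[
J[G](x):=\int_{\RR^{m-1}}G(y,x_1+y\cdot x')\dd y .
\]
The substitution $\xi=(\omega,\omega y)$ shows that $J$ is a bijection onto $\calT_m^\circ$, with
\begin{equation}\label{eq:slope}
f=J[G]\quad\Longleftrightarrow\quad G^\sharp(y,\omega)=(2\pi)^{1-m}|\omega|^{m-1}\widehat f(\omega,\omega y).
\end{equation}
Let $\grp$ be the solvable group of affine maps
\[
g(x)=\lambda\,(x_1+v\cdot x',\,ax')+t,\qquad\lambda\ne0,\quad a>0,\quad v\in\RR^{m-1},\quad t\in\RR^m .
\]
It acts on seminorms by $N^g(f):=|\lambda|^{-s}N(f\circ g)$. Below, the letter $\psi$ always denotes a nonnegative function in $C_c^\infty(\RR^{m-1})$.

\subsection{Basic Steps to Split an Invariant Seminorm}

The key point is that one case of equality in the triangle inequality, together with translation invariance, forces disjoint supports.

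\begin{lemma}[Disjointness]\label{lem:disjoint}
Let $T:\calT_m\to L^1(Z)$ be linear and continuous, and suppose that $N(f)=\|Tf\|_1$ is translation invariant. Suppose that $f_1,f_2\in\calT_m$ have disjoint spectra and $N(f_1+f_2)=N(f_1)+N(f_2)$. Then
\[
T[\rho_1*f_1]\cdot T[\rho_2*f_2]=0\quad\text{a.e.}\qquad\text{for all }\rho_1,\rho_2\in\calT_m .
\]
\end{lemma}

\begin{proof}
We first construct a smooth version of $x\mapsto T[f_i(\cdot+x)]$. Choose real even $\widehat w_1,\widehat w_2\in C_c^\infty(\RR^m)$ with disjoint supports, such that $\widehat w_i=1$ on the spectrum of $f_i$. For small $\delta>0$, Poisson summation gives
\[
f_i(\cdot+x)=\delta^m\sum_{j\in\delta\ZZ^m}w_i(x-j)\,f_i(\cdot+j),\qquad x\in\RR^m,
\]
with convergence in $\calT_m$. Put $a_{i,j}:=T[f_i(\cdot+j)]$. Since $\|a_{i,j}\|_1=N(f_i)$, the sum $\sum_j(1+|j|)^{-m-1}|a_{i,j}(\zeta)|$ is finite for almost every $\zeta\in Z$. For such $\zeta$,
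\[
U_i(\zeta,x):=\delta^m\sum_jw_i(x-j)\,a_{i,j}(\zeta)
\]
is a function of $x$ of polynomial growth, with spectrum in $\supp\widehat w_i$. In particular it is real analytic. For each fixed $x$, we have $U_i(\cdot,x)=T[f_i(\cdot+x)]$ almost everywhere.

By translation invariance,
\[
\|U_1(\cdot,x)+U_2(\cdot,x)\|_1=\|U_1(\cdot,x)\|_1+\|U_2(\cdot,x)\|_1 .
\]
So $U_1(\cdot,x)U_2(\cdot,x)\ge0$ almost everywhere. Using rational $x$ and continuity, we find that for almost every $\zeta$ the function $W:=U_1(\zeta,\cdot)U_2(\zeta,\cdot)$ is nonnegative on all of $\RR^m$.

The spectrum of $W$ lies in the compact set $\supp\widehat w_1+\supp\widehat w_2$. This set misses $0$, because the two supports are symmetric and disjoint. Hence $\int Ww^2=0$ for a nonzero real Schwartz function $w$ with spectrum close enough to $0$. As $w^2>0$ almost everywhere, $W\equiv0$. By analyticity, one of the two factors of $W$ vanishes identically.

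The sets $Z_i:=\{\zeta:U_i(\zeta,\cdot)\not\equiv0\}$ are therefore disjoint up to a null set. Each $T[f_i(\cdot-x)]$ vanishes outside $Z_i$, and so does $T[\rho_i*f_i]=\int\rho_i(x)T[f_i(\cdot-x)]\dd x$.
\end{proof}

\begin{theorem}\label{thm:split}
Let $N$ be a continuous seminorm of negative type on $\calT_m$ with $N^g=N$ for all $g\in\grp$. Then
\[
n(F):=N(J[\psi\otimes F]),\qquad F\in\calT_1,
\]
is the same for all $\psi$ with $\int\psi=1$. It satisfies $n(F(\lambda\,\cdot+b))=|\lambda|^sn(F)$ for $\lambda\neq0$, and
\begin{equation}\label{eq:split}
N(f)=\int_{\SS^{m-1}}|u_1|^s\,n(F_u)\dd u,\qquad f\in\calT_m^\circ .
\end{equation}
\end{theorem}

\begin{proof}
\step{1} \emph{Additivity for a fixed profile.} Define $n$ using one $\psi$ with $\int\psi=1$, and put $\psi_a(y):=a^{1-m}\psi(y/a)$. For $g(x)=(x_1+v\cdot x',ax')$, we have
\[
J[\psi\otimes F]\circ g=J[\psi_a(\cdot-v)\otimes F],
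\]
so this function has seminorm $n(F)$. As $a\to0$,
\[
\int J[\psi_a(\cdot-v)\otimes G(v,\cdot)]\dd v\longrightarrow J[G]\quad\text{in }\calT_m .
\]
The triangle inequality and continuity give
\begin{equation}\label{eq:upper}
N(J[G])\le\int n(G(y,\cdot))\dd y .
\end{equation}
Take $G=\widetilde\psi\otimes F$ with $\int\widetilde\psi=1$, and then exchange the roles of $\psi$ and $\widetilde\psi$. This shows that $n$ does not depend on the choice of $\psi$. Consequently
\begin{equation}\label{eq:cone}
N(J[\psi\otimes F])=n(F)\int\psi\qquad\text{for every }\psi\ge0 .
\end{equation}
The scaling law for $n$ follows from invariance under $x\mapsto\lambda x+be_1$.

\step{2} \emph{Disjointness for different directions.} Write $N(f)=\|Tf\|_1$ with $T$ linear. Let $\psi_1,\psi_2$ have disjoint supports, and let $F_1,F_2\in\calT_1$ be arbitrary. Choose $\widetilde\psi_1,\widetilde\psi_2\ge0$ with disjoint supports and $\widetilde\psi_i=1$ on $\supp\psi_i$. Choose $F\in\calT_1$ with $F^\sharp=1$ on the spectra of $F_1$ and $F_2$.

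By \eqref{eq:slope} and \eqref{eq:cone}, the functions $f_i:=J[\widetilde\psi_i\otimes F]$ satisfy the hypotheses of Lemma~\ref{lem:disjoint}. Moreover $J[\psi_i\otimes F_i]=\rho_i*f_i$, where $\widehat\rho_i(\xi):=\psi_i(\xi'/\xi_1)F_i^\sharp(\xi_1)$. Hence $TJ[\psi_1\otimes F_1]$ and $TJ[\psi_2\otimes F_2]$ have disjoint supports.

\step{3} \emph{Summation over directions.} Let $G_0=\sum_j\psi_j\otimes F_j$ be a finite sum in which the $\psi_j$ have pairwise disjoint supports. Step~2 and \eqref{eq:cone} give
\[
N(J[G_0])=\sum_jn(F_j)\int\psi_j=\int n(G_0(y,\cdot))\dd y .
\]
For general $G$, the map $y\mapsto G(y,\cdot)$ is continuous into $(\calT_1,n)$ and has compact support. Taking the $\psi_j$ close to the indicators of small cubes, we can make $\int n((G-G_0)(y,\cdot))\dd y$ arbitrarily small. Applying \eqref{eq:upper} to $G-G_0$, we conclude that \eqref{eq:upper} is an equality for every $G$.

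Finally, put $r=(1+|y|^2)^{1/2}$ and $u=(1,y)/r$, so that $\mathrm du=r^{-m}\mathrm dy$ on the hemisphere $u_1>0$. Comparing \eqref{eq:slice} with \eqref{eq:slope} gives $G(y,t)=2r^{-m}F_u(t/r)$. Thus $n(G(y,\cdot))\dd y=2u_1^s\,n(F_u)\dd u$. Since $n(F_{-u})=n(F_u)$, this proves \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Apply Theorem~\ref{thm:split} with $s=0$. Since $N$ is itself a budget, Lemma~\ref{lem:basic}(4) extends \eqref{eq:split} to all of $\calT_m$.
\end{proof}

\subsection{Basic Steps to Slice a Stable Rule}

Call a seminorm $N$ on $\calT_m$ \emph{admissible} if it is of negative type and, for every $x'\in\RR^{m-1}$,
\begin{itemize}
\item[(a)] $c(f(\cdot,x'))\le N(f)$ for all $f$;
\item[(b)] there is a linear map $L_{x'}:\calT_m\to\calM(\calF)$ such that $L_{x'}[f]$ represents $f(\cdot,x')$ and $\|L_{x'}[f]\|\le N(f)$ for all $f$.
\end{itemize}

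The admissible seminorms bounded by a given budget form a convex set, compact under pointwise convergence. This follows from Tychonoff's theorem and the weak$^*$ compactness of balls in $\calM(\calF)$, since representing a given function is a weak$^*$ closed affine condition.

The group $\grp$ preserves admissibility. Indeed, it permutes the lines parallel to $e_1$ and acts along them by maps $t\mapsto\lambda t+b$, and both $c$ and $\calF$ are invariant under $F\mapsto|\lambda|^{-s}F(\lambda\,\cdot+b)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R$ be a $D$-stable rule. Then $\|R[f]-R[h]\|\ge C[f-h]$, because the difference represents $f-h$.

\step{1} \emph{Linearize.} Let $\mathfrak m$ be an invariant mean on the bounded functions on the abelian group $(\calT_m,+)$, and put
\[
P(f):=\mathfrak m_h\,\|R[h+f]-R[h]\| .
\]
Then $C\le P\le D+K_0$. By invariance, $P(f_i-f_j)=\mathfrak m_h\|R[h+f_i]-R[h+f_j]\|$, so $P$ is even, subadditive and of negative type. The function $r\mapsto P(rf)$ is subadditive and locally bounded, so the limit
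\[
N_0(f):=\lim_{r\to\infty}P(rf)/r
\]
exists. It is a seminorm of negative type with $C\le N_0\le D$. Restricting to lines by Lemma~\ref{lem:subst} gives (a).

For (b), restrict $R[h+f]-R[h]$ to the line $\RR\times\{x'\}$ by the same lemma, and push it forward to $\calF$. Let $L_{x'}[f]$ be the weak$^*$ mean of these measures over $h$. It represents $f(\cdot,x')$, has norm at most $P(f)$, and is additive in $f$ by the invariance of $\mathfrak m$. Hence $\|L_{x'}[f]\|\le P(jf)/j$ for all integers $j\ge1$, and so $\|L_{x'}[f]\|\le N_0(f)$. An additive map bounded by a seminorm is linear. Thus $N_0$ is admissible.

\step{2} \emph{Stretch.} Let $E_\eps(x):=(x_1,\eps x')$. Since $D$ is a budget, $D[f\circ E_\eps]$ decreases, as $\eps\downarrow0$, to a seminorm $D_0[f]\le D[f]$. The seminorms $N_0^{E_\eps}$, $\eps\le1$, are admissible and bounded by $D$. Any cluster point as $\eps\to0$ is bounded by $D_0$. So the set
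\[
\calN:=\{N\text{ admissible}:N\le D_0\}
\]
is nonempty, convex and compact.

It is also $\grp$-invariant. For $g\in\grp$ and $\delta>0$, write
\[
f\circ g\circ E_\eps=(f\circ E_\delta)\circ(E_\delta^{-1}gE_\eps).
\]
As $\eps\to0$, the linear part of $E_\delta^{-1}gE_\eps$ tends to $\lambda e_1e_1^\top$. Therefore $D_0[f\circ g]\le|\lambda|^sD[f\circ E_\delta]$. Letting $\delta\to0$ gives $D_0^g\le D_0$.

\step{3} \emph{Average and split.} The action of $\grp$ on $\calN$ is by continuous affine maps. The Markov--Kakutani theorem, applied successively along the derived series of $\grp$, gives a fixed point $N\in\calN$. It is continuous because $N\le D$, so Theorem~\ref{thm:split} applies. Together with Lemma~\ref{lem:basic}(4), it gives
\[
\int_{\SS^{m-1}}|u_1|^sn(F_u)\dd u\le D[f],\qquad f\in\calT_m .
\]
For a rotation $O$, the slices of $f\circ O$ are $F_{Ou}$, and $D[f\circ O]=D[f]$. Averaging over $O$ yields
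\[
\kappa\int_{\SS^{m-1}}n(F_u)\dd u\le D[f].
\]
If $\int\psi=1$, then $J[\psi\otimes F](\cdot,0)=F$. So (a) gives $c\le n$, which proves (1). By (b), the measure $R_1[F]:=L_0[J[\psi\otimes F]]$ represents $F$ and has norm at most $n(F)$, which proves (2).

For the last assertion of the theorem, omit condition (b) throughout.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
The bound $\Lambda_m\ge\kappa\Gamma_m$ and the distortion bound are Theorem~\ref{thm:main}(1) with $D=KC$.

Let $R_1$ be a univariate ridgelet transform with $\|R_1[F]\|\le Kc(F)$. Then $u\mapsto R_1[F_u]$ is continuous in total variation. Push the measure $R_1[F_u]\dd u$ forward under $(u,a,b,\eta)\mapsto(ua,b,\eta)$, where $a\in\RR^{1\times k}$. The result represents $f$ by \eqref{eq:slice}, and has norm at most $K\Csl[f]$. So $\Lambda_m\le\Lambda_1\Gamma_m$.

Conversely, let $R$ be a ridgelet transform with $\|R[f]\|\le KC[f]$, and let $\int\psi=1$. Restricting $R[J[\psi\otimes F]]$ to the $x_1$-axis gives a univariate ridgelet transform. By Lemma~\ref{lem:subst}, its norm at $F$ is at most $Kc(F)\int\psi(y)(1+|y|^2)^{s/2}\dd y$. Concentrating $\psi$ at $0$ gives $\Lambda_1\le\Lambda_m$.
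\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:instance}]
Denote the supremum by $D[f]$. We may assume that the given target $f_0$ is nonzero and $D[f_0]<\infty$. Submultiplicativity of the operator norm gives $D[f(B\,\cdot+t)]\le\|B\|^sD[f]$, and continuity of $R$ gives $D[\rho*f]\le\|\rho\|_1D[f]$. By Lemma~\ref{lem:basic}(2), $D$ is finite on $\calT_m$. It is continuous by the Banach--Steinhaus theorem. Thus $D$ is a budget, $R$ is $D$-stable, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Case I: Heads of Bounded Variation}\label{sec:bv}

\subsection{Network Design}

Let $s=0$. Normalize each head to have total variation at most $1$ along every line in $\RR^k$, and include the step function $(z_1)_+^0$ among the heads. The other heads are arbitrary.

\subsection{Optimal Ridgelet Transform}

\begin{theorem}\label{thm:exact}
For such an architecture,
\[
\Lambda_m=\Gamma_m=\sup_{0\ne f\in\calT_m}\frac{\int_{\SS^{m-1}}\|F_u'\|_1\dd u}{C[f]} .
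\]
The Radon formula attains this constant, and there is no $KC$-stable rule with $K<\Gamma_m$.
\end{theorem}

\begin{proof}
Every univariate neuron has variation at most $1$, so $c(F)\ge\|F'\|_1$. The linear representation $F(t)=\int F'(b)(t-b)_+^0\dd b$ gives equality, and $\Lambda_1=1$. Now apply Corollary~\ref{cor:price} and Theorem~\ref{thm:main} with $\kappa=1$.
\end{proof}

In other words, the formula of \citet{Carroll1989} and \citet{Ito1991}, which uses only the step function, remains the best stable rule whatever heads are added.

To evaluate such constants we use the known minimality of the Radon formulas \citep{Ongie2020,Parhi2021}. A short proof is included in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:radon}
Suppose that $f\in\calT_m$ differs by a polynomial from $\int\bigl((u\cdot x-b)_+^s-(-b)_+^s\bigr)\dd\nu(u,b)$, where $\nu\in\calM(\SS^{m-1}\times\RR)$. Then $\int\|F_u^{(s+1)}\|_1\dd u\le\|\nu\|$.
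\end{lemma}

\begin{example}[Anisotropic Gaussian Neurons]
Let $k=m$, and take as heads the step function and $h/2$, where $h(z)=e^{-|z|^2/2}$. Put $\Psi(t):=\mathbb E\cos(|w|t)$, with $w$ a standard Gaussian vector in $\RR^m$. Then
\[
\Lambda_m=\tfrac12\|\Psi'\|_1 .
\]
For $m=3$, we have $\Psi(t)=(1-t^2)e^{-t^2/2}$, so $\Lambda_3=1+4e^{-3/2}$.

To see this, note that $h(x)$ is the mean of $\Psi(u\cdot x)$ over the sphere, and that $\Psi^\sharp$ is a multiple of $|\omega|^{m-1}e^{-\omega^2/2}$. So $\Psi'\in L^1$, $\Psi(\pm\infty)=0$ and $\|\Psi'\|_1\ge2\Psi(0)=2$. Every neuron is therefore a step network of mass at most $\frac12\|\Psi'\|_1$, and Lemma~\ref{lem:radon} gives $\Gamma_m\le\frac12\|\Psi'\|_1$.

Conversely, let $\beta\in C_c^\infty(\RR)$ equal $1$ near $0$. Apply the multiplier $\beta(|\cdot|/j)-\beta(j|\cdot|)$ to $h$ and to $\Psi$, obtaining $h_j\in\calT_m$ and $\Psi_j\in\calT_1$. Since $\int\Psi'=0$, we have $\Psi_j'\to\Psi'$ in $L^1$. Hence $\Csl[h_j]=\|\Psi_j'\|_1\to\|\Psi'\|_1$, while $C[h_j]\le2+\|\Psi_j'-\Psi'\|_1\to2$.
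\end{example}

\section{Case II: Pooling Layers}\label{sec:pool}

\subsection{Homogeneous Limits of Networks}

We begin with a test that applies to every architecture. The normalization of the heads gives $c(F)\ge\|F^{(s)}\|_\infty$ on $\calT_1$. So $\Gamma_m<\infty$ implies that, for some $M$,
\begin{equation}\label{eq:weak}
\int_{\SS^{m-1}}\|F_u^{(s)}\|_\infty\dd u\le M\,C[f],\qquad f\in\calT_m .
\end{equation}

\begin{lemma}\label{lem:homog}
Assume \eqref{eq:weak}. Let $h$ be measurable, locally bounded and positively homogeneous of degree $s$. Suppose that $h_j\to h$ in $\calS'$ with $\sup_jC[h_j]<\infty$. Then there are $\mu\in\calM(\SS^{m-1})$ and a homogeneous polynomial $p$ of degree $s$ such that
\[
h(x)=p(x)+\int_{\SS^{m-1}}(u\cdot x)_+^s\dd\mu(u)\quad\text{a.e.}
\]
In particular, $h(x)+(-1)^sh(-x)$ is almost everywhere constant if $s=0$, and linear if $s=1$.
\end{lemma}

\begin{proof}
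Take $Q$ as in Lemma~\ref{lem:basic}. By homogeneity, $\widehat{Qh}(\omega u)=\omega^{-m-s}a(u)$ for $\omega>0$, where $a$ is smooth and $a(-u)=\overline{a(u)}$. Let $\beta\in C_c^\infty(\RR)$ be real and equal to $1$ near $0$. For $L>1$, put
\[
\beta_L(\omega):=\beta(\omega/L)-\beta(\omega),\qquad\widehat\rho_L(\xi):=\beta_L(|\xi|),\qquad f:=\rho_L*Qh .
\]
The norms $\|\rho_L\|_1$ are bounded. By Lemma~\ref{lem:basic}(1) and (3), $C[f]$ is bounded independently of $L$ and $\chi$. The slices of $f$ satisfy
\[
F_u^{(s)}(t)=\frac1{(2\pi)^m}\operatorname{Re}\Bigl[i^sa(u)\int_0^\infty\beta_L(\omega)e^{i\omega t}\frac{\mathrm d\omega}{\omega}\Bigr].
\]
At $t=0$ the integral equals $\log L$. Letting $L\to\infty$ in \eqref{eq:weak} forces $\operatorname{Re}(i^sa)=0$. So $q:=i^{s+1}a$ is real, and $q(-u)=(-1)^{s+1}q(u)$.

Now take $L=2$. Then $F_u^{(s)}$ is $q(u)$ times a fixed nonzero function of $t$. Thus \eqref{eq:weak} bounds $\|q\|_{L^1(\SS^{m-1})}$ independently of $\chi$.

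Away from $0$, the Fourier transform of $t_+^s$ is $(i\omega)^{-s-1}$. By polar coordinates and the parity of $q$, the Fourier transform of $\int q(u)(u\cdot x)_+^s\dd u$ therefore equals $2(2\pi)^{m-1}\widehat{Qh}$ away from $0$.

Let $\chi$ concentrate at the identity. Then $Qh\to h$ in $\calS'$, and a subsequence of the measures $q(u)\dd u/(2(2\pi)^{m-1})$ converges weakly to some $\mu$. For each Schwartz function $\rho$, the integral $\int\rho(x)(u\cdot x)_+^s\dd x$ is continuous in $u$. Hence $h-\int(u\cdot x)_+^s\dd\mu$ has spectrum in $\{0\}$. It is thus a polynomial, homogeneous of degree $s$. The last assertion follows from $t_+^s+(-1)^s(-t)_+^s=t^s$ for $t\ne0$.
\end{proof}

\subsection{Network Design}

Let $s=1$, and take a single head $\sigma:\RR^k\to\RR$ that is $1$-Lipschitz, positively homogeneous of degree one, and not linear. This is the $k$-affine layer of \citet[\S6]{SII2024}, with each neuron charged $\|A\|$. After normalization, it includes max pooling and $\ell^p$ pooling.

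\subsection{Ridgelet Transform}

\begin{theorem}[Classification of Pooling Operations]\label{thm:pool}
For $m\ge k$, the following are equivalent.
\begin{enumerate}
\item There is a stable rule.
\item There is a bounded ridgelet transform.
\item $\sigma(z)=\ell\cdot z+\int_{\SS^{k-1}}(v\cdot z)_+\dd\mu(v)$ for some $\ell\in\RR^k$ and some finite signed measure $\mu$.
\end{enumerate}
If (3) holds, the ReLU Radon formula gives a bounded ridgelet transform for every $m\ge2$.
\end{theorem}

In other words, a pooling layer has a bounded ridgelet transform exactly when the pooling operation is itself a depth-2 ReLU network of finite cost.

\begin{proof}
Clearly (2) implies (1). Assume (1). Then $\Gamma_m<\infty$ by Theorem~\ref{thm:main}. Apply Lemma~\ref{lem:homog} to the neuron $\sigma(x_1,\dots,x_k)$. Both sides of the resulting identity are continuous, so we may restrict it to $\RR^k$. This gives (3).

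Assume (3). The odd part of $\sigma$ is linear and $\sigma$ is not, so $\alpha:=\sigma(z_0)+\sigma(-z_0)\ne0$ for some unit vector $z_0$. We have $\sigma(tz_0)=\alpha t_+-\sigma(-z_0)t$, and all moments of $F_u''$ vanish. Hence
\[
f(x)=\frac1\alpha\int_{\SS^{m-1}\times\RR}F_u''(b)\,\sigma\bigl((u\cdot x-b)z_0\bigr)\dd u\dd b .
\]
This defines a ridgelet transform $R$ with $\|R[f]\|\le|\alpha|^{-1}\int\|F_u''\|_1\dd u$. If $\gamma$ represents $f$, substituting (3) in $S[\gamma]$ writes $f$ as an affine function plus a ReLU network of mass at most $\|\mu\|\|\gamma\|$. Lemma~\ref{lem:radon} then gives $\|R[f]\|\le|\alpha|^{-1}\|\mu\|\,C[f]$.
\end{proof}

\begin{corollary}\label{cor:pool}
Let $m\ge2$. For $1\le p<\infty$ and every $k$, $\ell^p$ pooling has a bounded ridgelet transform. For $k\ge3$, max pooling and $\ell^\infty$ pooling have $\Gamma_m=\infty$, and so have no stable rule.
\end{corollary}

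\begin{proof}
Condition (3) is clear for $p=1$. For $1<p<\infty$, we use a standard device from the Fourier analysis of $\ell^p$ norms \citep[see][]{Koldobsky2005}. The second derivative of $e^{-|t|^p}$ lies in $L^q(\RR)$ for some $q\in(1,2]$. By the Hausdorff--Young and H\"older inequalities, the Fourier transform of $e^{-|t|^p}$ is integrable against $1+|\omega|$. Taking products,
\[
1-e^{-t^p|z|_p^p}=\int_{\RR^k}\bigl(1-\cos(t\,a\cdot z)\bigr)w(a)\dd a,\qquad\int(1+|a|)|w(a)|\dd a<\infty .
\]
Integrate against $t^{-2}\mathrm dt$ on $(0,\infty)$. We find that $|z|_p$ is a constant multiple of $\int|a\cdot z|\,w(a)\dd a$, which gives (3).

Now let $k\ge3$ and $h(x):=\max\{0,x_1,x_2\}$. This is a max pooling neuron. It is also the limit of $|(j+x_1,j+x_2,j,\dots,j)|_\infty-j$ as $j\to\infty$. The continuous function $h(x)-h(-x)$ equals $1$ at each of $e_1$, $e_2$ and $e_1+e_2$, so it is not linear. By Lemma~\ref{lem:homog}, \eqref{eq:weak} fails.
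\end{proof}

\section{Case III: Deep Networks, Softmax and Gates}\label{sec:deep}

\subsection{Network Design}

Let $\tau(t):=1/(1+e^{-t})$. We consider any architecture whose heads include a positive multiple of one of the following:
\begin{enumerate}
\item the ReLU network $((z_2)_+-(z_1)_+)_+$, with $s=1$;
\item the sigmoid network $\tau(\tau(z_1)+\tau(z_2))$, with $s=0$;
\item the gate $\tau(z_1)\tau(z_2)$, with $s=0$;
\item the softmax unit $e^{z_1}/\sum_{i=1}^ke^{z_i}$, with $k\ge3$ and $s=0$.
\end{enumerate}
For instance, take $k=m$, and take as heads all ReLU networks with a fixed number, at least two, of hidden layers and with path norm at most one. Here first-layer weight vectors are measured in the Euclidean norm. This falls under (1), and $C$ is then the variation norm generated by the deep path norm.

\subsection{Nonexistence of Norm Formulas}

\begin{theorem}\label{thm:deep}
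These architectures have $\Gamma_m=\infty$ for every $m\ge2$. Hence they have no stable rule, and $(\calT_m,C)$ has no bi-Lipschitz embedding into any $L^1$ space. In particular, there is no linear map $T$ into a space of measures for which $\|Tf\|$ is equivalent to $C[f]$. The same conclusions hold for max pooling with $k\ge3$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Corollary~\ref{cor:pool}, it suffices to contradict the conclusion of Lemma~\ref{lem:homog} in cases (1)--(4).

In (1), take $h(x)=((x_2)_+-(x_1)_+)_+$. The continuous function $h(x)-h(-x)$ has values $0,1,0$ at $e_1,e_2,e_1+e_2$, so it is not linear.

In (2), let $h$ be the limit of $\tau(\tau(jx_1)+\tau(jx_2))$. Then $h(x)+h(-x)$ equals $\tau(0)+\tau(2)$ where $x_1x_2>0$, and $2\tau(1)$ where $x_1x_2<0$. These values differ, because $\tau$ is strictly concave on $[0,2]$.

In (3), substitute $(z_1,z_2)=(jx_1,jx_2)$. In (4), substitute $z=(0,-jx_1,-jx_2,\dots,-jx_2)$. Both sequences converge boundedly, almost everywhere, to the indicator $h$ of $\{x_1>0,\,x_2>0\}$. Again $h(x)+h(-x)$ is not constant.
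\end{proof}

\begin{remark}[Bounded Domains]
The nonexistence of stable rules persists if $R[f]$ has to represent $f$ only on an open set $\Omega\ni0$. In the proof of Theorem~\ref{thm:main}, $N_0$ then dominates $\sup_{x\ne y\in\Omega}|f(x)-f(y)|/|x-y|^s$. Replace $N_0$ by a cluster point of $\lambda^{-s}N_0(f(\lambda\,\cdot))$ as $\lambda\to\infty$. This seminorm is still bounded by $D$, and it dominates the same supremum over $\RR^m$. Steps~2 and~3, with (b) omitted and $c$ replaced by the univariate version of this supremum, give \eqref{eq:weak}. We have shown that \eqref{eq:weak} fails. Since the cost on $\Omega$ is at most $C$, this also excludes rules that are stable for the cost on $\Omega$.
\end{remark}

\begin{remark}[Full-Rank Weights]
The dense layer of \citet{SII2024} requires $A$ to have rank $k\le m$. Our negative results hold for the corresponding cost $C'$ as well. The proofs that $C$ is a budget, and of Lemma~\ref{lem:homog}, use only invertible substitutions, so they apply to $C'$. Theorem~\ref{thm:main} with $D=KC'$ gives \eqref{eq:weak} for $C'$. Finally, each neuron used above is a limit of full-rank neurons.
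\end{remark}

\section{Literature Overview}

\subsection{Norm Formulas for Depth-2 Networks}

\citet{Savarese2019} identified the cost of univariate ReLU networks. \citet{Ongie2020} found the Radon formula for the cost in higher dimension, and \citet{Parhi2021} treated truncated powers. The closest result for multivariate activations is that of \citet{ParhiUnser2023}, where a linear formula is exactly optimal. Their activations are radial Green functions, and their weight matrices are orthonormal frames. That family of neurons is not closed under shears when $k\ge2$, so it is not an architecture in our sense. These works establish a formula for particular networks. Theorem~\ref{thm:rigid} is a converse, which determines the form of every affine-invariant formula.

\subsection{Deep Networks}

The deep ridgelet transform of \citet{SHII2025} is a linear right inverse in an $L^2$ setting. Its reconstruction formula makes no claim about total variation, and our results do not contradict it. Function spaces of deep networks have been developed by \citet{EW2020}, \citet{Nakhleh2026} and \citet{OngieParhi2026}. The last of these works shows that the weight-decay cost is nonconvex beyond depth two. Our obstruction concerns the convex, variation-norm cost.

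That some depth-3 networks have infinite depth-2 ReLU cost is known \citep{Ongie2020}, and so is the special structure of homogeneous ReLU networks \citep{EW2022}. The examples in \S\ref{sec:pool} and \S\ref{sec:deep} are of this familiar kind. What is new is that a separation from ridge functions obstructs every linear or stable parametrization of the richer network itself.

\subsection{Embeddings into $L^1$}

Non-embedding theorems for particular spaces of smooth functions go back to \citet{Kislyakov1975}. \citet{BourgainBrezis2003} gave a well-known example of an equation that has bounded solutions but no bounded linear solution operator. Linearization by invariant means is a classical technique \citep[Chapters~7 and~8]{BL2000}. The strategy of passing to a limit in which the $L^1$ triangle inequality becomes an equality, and then exploiting that equality pointwise, is borrowed from \citet{CheegerKleiner2010} and \citet{LeeRaghavendra2010}. Here the limit is taken in the space of Fourier directions, and the equality is exploited through Lemma~\ref{lem:disjoint}. We are not aware of an earlier form of Theorem~\ref{thm:main} or Theorem~\ref{thm:rigid}.

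\section{Discussion}

A pooling or deep neuron can be cheap because it supplies many Fourier directions at once. An affine-invariant $L^1$ seminorm cannot register this saving. It is additive on positive combinations of ridge functions with a common profile, and Lemma~\ref{lem:disjoint} turns this into additivity for arbitrary profiles. Each direction must then be paid for separately.

The results have several limits. The first layer must allow all linear changes of the input, so orthogonality constraints and local filters are not covered. Stability is measured in total variation, and we do not exclude continuous dependence in a weaker metric. The lower bounds use strongly anisotropic copies of a target, and give no rate at a fixed resolution. Finally, we do not know whether $\kappa$ is sharp for $s=1$, and we have not classified the univariate architectures with $\Lambda_1<\infty$.

\section{Conclusion}

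For networks with a fully-connected first layer, every stable rule is matched, up to the factor $\kappa$, by a slice transform. Table~\ref{tab:cases} lists the consequences. In its linear reading, the conjecture that ridgelet transforms minimize the representational cost holds up to a constant for $\ell^p$ pooling. It fails by an unbounded factor for max pooling, softmax and deep networks. For those networks, any description of the minimizing parameters must be nonlinear, and cannot be Lipschitz from the cost to total variation.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
layer type & $s$ & best constant $\Lambda_m$\\
\midrule
\S\ref{sec:bv}. step function and heads of variation at most $1$ & $0$ & exactly $\Gamma_m$\\
\S\ref{sec:bv}. step and Gaussian neurons, $m=3$ & $0$ & $1+4e^{-3/2}$\\
\S\ref{sec:pool}. $\ell^p$ pooling, $1\le p<\infty$ & $1$ & finite\\
\S\ref{sec:pool}. max and $\ell^\infty$ pooling, $k\ge3$ & $1$ & $\infty$\\
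\S\ref{sec:deep}. ReLU networks with two or more hidden layers & $1$ & $\infty$\\
\S\ref{sec:deep}. two sigmoid layers, gates, softmax with $k\ge3$ & $0$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{The loss of the best ridgelet transform relative to the representational cost, for $m\ge2$.}
\label{tab:cases}
\end{table}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:subst}}

If $B^\top A=0$, then $\phi_\theta(Bx+t)$ is constant in $x$. Otherwise,
\[
\phi_\theta(Bx+t)=\Bigl(\frac{\|B^\top A\|}{\|A\|}\Bigr)^s\phi_{\theta'}(x),\qquad\theta':=(B^\top A,\;b-A^\top t,\;\eta).
\]
The factor is at most $\|B\|^s$. Restrict $\nu\otimes\gamma$ to $\{B^\top A\ne0\}$, multiply by this factor, and push forward to $\theta'$. Since $|\phi_\theta(x)-\phi_\theta(y)|\le|x-y|^s$, Fubini's theorem gives the claim.\qed

\subsection{Proof of Lemma~\ref{lem:basic}}

(1) In the sense of distributions, $\widehat{Qh}(\xi)=\int r^{-s-m}\widehat h(O\xi/r)\chi(r,O)\dd r\dd O$. For $\xi\ne0$, the map $(r,O)\mapsto O\xi/r$ is a submersion onto $\RR^m\setminus\{0\}$. Integrating over its fibers gives $\widehat{Qh}(\xi)=\langle\widehat h,w_\xi\rangle$, where $w_\xi\in C_c^\infty(\RR^m\setminus\{0\})$ depends smoothly on $\xi$. This proves smoothness. It also proves the convergence, because a convergent sequence in $\calS'$ converges uniformly on compact sets of test functions. The cost bound follows from Lemma~\ref{lem:subst}.

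(2) By compactness, there are finitely many $B_j$ such that $W:=\sum_j|\widehat{f_0\circ B_j}|^2$ is positive on the spectrum of $f$. Take $\widehat\rho_j:=\widehat f\;\overline{\widehat{f_0\circ B_j}}/W$.

(3) Let $\phi$ be a neuron that is not a polynomial, so that its spectrum is not contained in $\{0\}$. As $\chi$ concentrates at the identity, $Q\phi\to\phi$. Hence $f_0:=\rho*Q\phi$ is nonzero for suitable $\chi$ and $\rho$, and it has finite cost by (1). By (2) and Lemma~\ref{lem:subst}, $C$ is finite on $\calT_m$. Also $c(F)\le C[J[\psi\otimes F]]<\infty$ when $\int\psi=1$.

The functions of finite cost, modulo constants, form the Banach space $\calM(\Theta_m)/\ker S$. Convergence in this space, like convergence in $\calT_m$, implies pointwise convergence of $f(x)-f(0)$. The closed graph theorem gives the continuity of $C$, and likewise of $c$. The budget inequality is a case of Lemma~\ref{lem:subst}.

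(4) Let $\beta\in C_c^\infty(-1,1)$ be real, even and equal to $1$ near $0$. Put $\widehat f_\delta(\xi):=\widehat f(\xi)\beta(\xi_1/\delta)$, so that $f-f_\delta\in\calT_m^\circ$. We have
\[
f_\delta(x)=\delta\,h_\delta(\delta x_1,x'),\qquad\widehat h_\delta(\xi):=\widehat f(\delta\xi_1,\xi')\beta(\xi_1).
\]
For small $\delta$, the functions $\widehat h_\delta$ are supported in one compact subset of $\RR^m\setminus\{0\}$, and each of their derivatives is uniformly bounded. Hence $D[f_\delta]\le\delta D[h_\delta]=O(\delta)$ for every budget $D$.

The slices of $f_\delta$ have Fourier transforms $F_u^\sharp(\omega)\beta(\omega u_1/\delta)$. They vanish unless $|u_1|=O(\delta)$, and for such $u$ they are uniformly bounded in $\calT_1$. So the integral of their $n$-seminorms is $O(\delta)$ too.\qed

\subsection{Proof of Lemma~\ref{lem:radon}}

For $\rho\in\calT_m$, put $\Phi(u,b):=\int\rho(x)(u\cdot x-b)_+^s\dd x$. All moments of $\rho$ vanish, and $F_u(t)=\int F_u^{(s+1)}(b)(t-b)_+^s\dd b$. Therefore
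\[
\int_{\SS^{m-1}\times\RR}F_u^{(s+1)}(b)\,\Phi(u,b)\dd u\dd b=\int f\rho=\int\Phi\dd\nu .
\]
We have $\Phi^\sharp(u,\omega)=(-i\omega)^{-s-1}\widehat\rho(\omega u)$. So $\Phi$ ranges over all real functions with $\Phi^\sharp\in C_c^\infty(\SS^{m-1}\times(\RR\setminus\{0\}))$ and $\Phi(-u,-b)=(-1)^{s+1}\Phi(u,b)$. These are uniformly dense among the functions in $C_0(\SS^{m-1}\times\RR)$ with this parity. Since $F_u^{(s+1)}(b)$ has the same parity, taking the supremum over $\|\Phi\|_\infty\le1$ proves the lemma.\qed

\end{document}
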